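\documentclass[a4paper]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Yn}{\mathbb Y_n}
\newcommand{\Mn}{\mathbb M_n}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Short Asymptotic Theory of Smooth Backfitting for Additive Hazard Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth backfitting was extended from regression to additive hazard rates by Bischofberger, Hiabu, Mammen and Nielsen. Their main result, stated for the local constant and for the local linear estimator, covers existence, uniqueness, convergence of the algorithm and asymptotic normality. This paper gives one short, self-contained proof of both cases. Because the exposure is bounded below, the expected least squares criterion dominates one with independent coordinates and is therefore coercive. That inequality yields the estimator, the geometric convergence of backfitting and the control of all remainders. Beyond it we need second moments, Taylor's formula and Lyapunov's central limit theorem. Some constants in the original statements are incorrect. We prove the theorems with the right constants and give an example in which they differ.
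\end{abstract}

\section{Introduction}

This paper gives a direct proof of the two limit theorems of \citet{BHMN}, from now on BHMN, for smooth backfitting of a marker dependent additive hazard. The original argument imports six propositions from the regression theory of \citet{MLN} and works through two lists of nine conditions, one list for each estimator. The propositions rest on compact operators and alternating projections. The conditions are checked with chaining, Bernstein's inequality and a martingale central limit theorem.

None of these tools is needed. Both estimators solve a linear equation $\hat A\theta=\hat U$, and the expectation of $\langle\theta,\hat A\theta\rangle$ is the integral of a squared sum against the exposure. If the exposure is replaced by its infimum, the summands become independent and their variances add. So $\hat A$ is bounded below, apart from the constants that can be moved between components. Existence and uniqueness follow, and each cycle of the algorithm removes a fixed fraction of the excess criterion. It also follows that an approximate solution of the equation is close to the exact one. We write down an approximate solution and read off the limit law. The two estimators are treated together except in one Taylor expansion. Appendix~\ref{app:proof} contains the whole proof and uses no result from the backfitting literature.

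The theorems cannot be proved exactly as printed. One term of the variance and some centring constants in the bias are wrong, and a few conventions on which the statements depend are left implicit. Section~\ref{sec:est} states both theorems with all their conclusions and marks each difference. Section~\ref{sec:examples} explains why the changes are needed. Formulas attributed to BHMN are those of the arXiv text.

\section{Proofs for smooth backfitting and related literature}

The standard theory is that of \citet{MLN}. The closest earlier simplification is \citet{HMM}, who treat local linear regression as an orthogonal projection of the data. They show by induction, using Hilbert--Schmidt operators, that sums of component spaces are closed, and they bound the rate of the algorithm through the gaps between those spaces. Propositions~\ref{prop:coercive} and~\ref{prop:algo} below replace these steps by a variance computation and a one-line identity, with constants that are free of $n$ from the start. The projection argument has the merit of not requiring a joint density that is bounded below. In the hazard theorems that bound is a hypothesis, and we make full use of it. Expansions that are uniform in the argument are available for regression in \citet{JLMP} and \citet{KC}. A pointwise limit law does not need them, which is why second moments suffice here.

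Our ingredients have a history. That a density bounded away from zero and infinity lets an additive function control its components is Lemma~1 of \citet{Stone}; see also \citet{Huang}. Related lower bounds serve as compatibility conditions in high-dimensional smooth backfitting \citep{LPMP}. We apply Stone's idea at fixed bandwidth to pairs of a smoothing location and a covariate value, so that slopes and boundary regions need no separate treatment. Backfitting was identified as a Gauss--Seidel iteration by \citet{BHT}, and the energy identity we use for it is classical \citep{Reich,Ostrowski}. Our approximate solutions are essentially those of \citet{MLN} and BHMN. \citet{MP06} also insert a candidate into the backfitting equations, and then conclude through the theorems of \citet{MLN}.

\section{The counting process model}

Let $\X_0=[0,\mathcal T]$, $\X_1=\dots=\X_d=[0,R]$ and $\X=\X_0\times\dots\times\X_d$. The data are i.i.d.\ processes $(N_i,Y_i,Z_i)$, $i=1,\dots,n$, on $[0,\mathcal T]$, adapted to a filtration satisfying the usual conditions. The risk indicator $Y_i(t)\in\{0,1\}$ and the covariate $Z_i(t)\in[0,R]^d$ are left-continuous. With $X_i(t)=(t,Z_i(t))$, the counting process $N_i$ has intensity
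\[
\lambda_i(t)=\alpha(X_i(t))Y_i(t),\qquad \alpha(x)=\alpha^*+\sum_{j=0}^d\alpha_j(x_j).
\]
Its martingale is $M_i(t)=N_i(t)-\int_0^t\lambda_i(s)\dd s$.

The exposure is $E(t,z)=f_t(z)\,\mathbb E[Y_1(t)]$, where $f_t$ is the density of $Z_1(t)$ given $Y_1(t)=1$. We write $E_j$ and $E_{j,l}$ for its marginals and $E_*=\int E$ for its total mass, which need not be one. The components are identified by $\int\alpha_jE_j=0$. Two random measures on $\X$ will shorten the notation:
\[
\int g\dd\Yn=\frac1n\sum_{i=1}^n\int g(X_i(s))Y_i(s)\dd s,\qquad
\int g\dd\Mn=\frac1n\sum_{i=1}^n\int g(X_i(s))\dd M_i(s).
\]

\section{The smooth backfitting estimators}\label{sec:est}

\subsection{The estimators via least squares}

For a kernel $k$, a bandwidth $h$ and $x,u\in\X$, let
\[
k_h(x_j,u_j)=\frac{k((x_j-u_j)/h)}{\int_{\X_j}k((s-u_j)/h)\dd s},\qquad K_h(x,u)=\prod_{j=0}^dk_h(x_j,u_j).
\]
Put $\phi_j=1$ in the local constant case $p=0$, and $\phi_j=(1,(x_j-u_j)/h)^T$ in the local linear case $p=1$. Let $w_j=w_j(x_j,u_j)=\phi_jk_h(x_j,u_j)$, and let $e_1$ be the first unit vector of $\mathbb R^{p+1}$. A candidate fit is an element $\theta=(\theta_0,\dots,\theta_d)$ of $\mathcal H=\bigoplus_jL^2(\X_j;\mathbb R^{p+1})$. This space carries the Lebesgue inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. With $F_\theta(x,u)=\sum_j\phi_j^T\theta_j(x_j)$, BHMN minimise
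\begin{equation}\label{eq:crit}
\frac1n\sum_{i=1}^n\iint\Big\{\frac1\varepsilon\int_s^{s+\varepsilon}\mathrm dN_i-F_\theta(x,X_i(s))\Big\}^2K_h(x,X_i(s))Y_i(s)\dd s\dd x
\end{equation}
and let $\varepsilon\to0$. The weight in $x$ is Lebesgue measure, as in their first order conditions, and for now the intercept is absorbed into $\theta_0$. Define
\[
\hat V_j(x_j)=\int w_j\phi_j^T\,\Yn(\mathrm du),\qquad
\hat V_{j,l}(x_j,x_l)=\int w_jw_l^T\,\Yn(\mathrm du)\quad(j\ne l),
\]
and, using $\int k_h(x_l,u_l)\dd x_l=1$,
\begin{align}
(\hat A\theta)_j(x_j)&=\iint\phi_jF_\theta K_h\dd x_{-j}\,\Yn(\mathrm du)
=\hat V_j\theta_j+\sum_{l\ne j}\int\hat V_{j,l}\,\theta_l\dd x_l,\label{eq:A}\\
\hat U_j(x_j)&=\frac1n\sum_{i=1}^n\int w_j(x_j,X_{ij}(s))\dd N_i(s)
=\int w_j\,\alpha(u)\,\Yn(\mathrm du)+\int w_j\,\Mn(\mathrm du).\label{eq:U}
\end{align}
Up to a term free of $\theta$, \eqref{eq:crit} equals $\langle\theta,\hat A\theta\rangle-2\langle\theta,\hat U^\varepsilon\rangle$. Here $\hat U^\varepsilon\to\hat U$ uniformly, because the paths are left-continuous and $Y_i=1$ at the jumps of $N_i$. We therefore minimise
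\[
Q(\theta)=\langle\theta,\hat A\theta\rangle-2\langle\theta,\hat U\rangle .
\]
By Proposition~\ref{prop:coercive}(iii), taking the limit before or after the minimisation gives the same result.

For the norming, let $\hat E_j=e_1^T\hat V_je_1$, $\hat E_*=\int\hat E_j=\Yn(\X)$ and
\[
\ell_j(\theta)=\hat E_*^{-1}\int e_1^T\theta_j\,\hat E_j\dd x_j,\qquad(\Pi\theta)_j=\theta_j-\ell_j(\theta)e_1 .
\]
If $\hat\theta$ minimises $Q$, the smooth backfitting estimator has components $\Pi\hat\theta$ and intercept $\sum_j\ell_j(\hat\theta)$. They are denoted by $\bar\alpha_j$ and $\bar\alpha^*$ for $p=0$, and by $(\tilde\alpha_j,\tilde\alpha^j)^T$ and $\tilde\alpha^*$ for $p=1$. We also use the occurrence--exposure ratio $\hat\alpha^*=\sum_iN_i(\mathcal T)/\sum_i\int Y_i(s)\dd s$.

\subsection{The backfitting algorithm}

Start from any $\theta^{[0]}\in\mathcal H$, for instance from the marginal estimators $\hat V_j^{-1}\hat U_j$ or from zero. The cycle from $\theta^{[r]}$ to $\theta^{[r+1]}$ performs, for $j=0,\dots,d$ in turn,
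\begin{equation}\label{eq:algo}
\theta_j\leftarrow\hat V_j^{-1}\Big(\hat U_j-\sum_{l\ne j}\int\hat V_{j,l}\,\theta_l\dd x_l\Big),
\qquad\text{then}\qquad\theta_j\leftarrow\theta_j-\ell_j(\theta)e_1 .
\end{equation}
Each update uses the latest values of the other components, as in \citet{MLN} and in the local constant algorithm of BHMN. Their local linear display has the superscript $[r]$ on all other components. We read it as \eqref{eq:algo}, since simultaneous updates can diverge (Section~\ref{sec:conv}).

\subsection{Asymptotic properties of the local constant estimator}

The assumptions of BHMN are the following.
\begin{description}
\item[A1] $\inf_\X E>0$, each $E_j$ is differentiable, and the densities $f_t$ are continuous and uniformly bounded.
\item[A2] For every $t$, $n^{-1}\sum_iY_i(t)\to\gamma(t)$ in probability, where $\gamma\in C^2([0,\mathcal T])$.
\item[A3] $k$ is symmetric and Lipschitz, has support $[-1,1]$ and integrates to one.
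\item[A4] $n^{1/5}h\to c_h\in(0,\infty)$.
\item[A5] $\alpha_j\in C^2(\X_j)$ for every $j$.
\end{description}
BHMN regard \eqref{eq:crit} as a squared semi-norm, and accordingly we take $k\ge0$. Appendix~\ref{app:signed} covers kernels with negative values. Put $\mu_2=\int v^2k(v)\dd v$ and
\begin{align*}
\sigma_j^2(x_j)&=\frac{\int\alpha E\dd x_{-j}}{E_j(x_j)}
=\alpha^*+\alpha_j(x_j)+\sum_{l\ne j}\int\alpha_l(x_l)\frac{E_{j,l}(x_j,x_l)}{E_j(x_j)}\dd x_l,\\
v_j(x_j)&=c_h^{-1}\int k(v)^2\dd v\;\sigma_j^2(x_j)\,E_j(x_j)^{-1}.
\end{align*}

The local constant bias is built from
\[
\beta=\sum_{j=0}^d\beta^{(j)},\qquad
\beta^{(j)}(x)=\mu_2\Big[\alpha_j'(x_j)\frac{\partial\log E(x)}{\partial x_j}+\frac12\alpha_j''(x_j)\Big],\qquad
\tau_j=E_*^{-1}\int\beta^{(j)}E .
\]
The function $\beta$ appears in the original statement and involves a gradient that A1 does not provide. We take $E$ to be differentiable with bounded gradient. This is less than is assumed in Theorem~4 of \citet{MLN}, to which BHMN refer for the bias calculation.

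Let $(b_0,\dots,b_d)$ minimise $\int[\beta(x)-\sum_jb_j(x_j)]^2E(x)\dd x$ subject to $\int b_jE_j=0$. The minimiser exists and is unique, because the additive functions are closed in $L^2(\mathrm dx)$ and the weight $E$ gives an equivalent norm. Its normal equations are
\begin{equation}\label{eq:normal}
\int\sum_{l=0}^d\big[\beta^{(l)}(x)-b_l(x_l)-\tau_l\big]E(x)\dd x_{-j}=0,\qquad j=0,\dots,d .
\end{equation}
Solving the $j$th equation for $b_j(x_j)$ gives a bounded version of $b_j$ for which \eqref{eq:normal} holds at every $x_j$. We use this version.

\begin{theorem}[Local constant estimator]\label{thm:lc}
Assume A1--A5 and let $E$ be differentiable with bounded gradient. With probability tending to one, the estimator $(\bar\alpha^*,\bar\alpha_0,\dots,\bar\alpha_d)$ exists and is unique, $\bar\alpha^*=\hat\alpha^*$, and the iterates of \eqref{eq:algo} satisfy
\[
\int\big[\bar\alpha_j^{[r]}-\bar\alpha_j\big]^2E_j\dd x_j\to0
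\]
geometrically as $r\to\infty$. For $x$ in the interior of $\X$,
\[
n^{2/5}\big(\bar\alpha_j(x_j)-\alpha_j(x_j)\big)_{j=0}^d\to
\mathcal N\Big(c_h^2\big(b_j(x_j)+\tau_j\big)_{j=0}^d,\ \diag\big(v_0(x_0),\dots,v_d(x_d)\big)\Big)
\]
in distribution, and $\bar\alpha(x)=\bar\alpha^*+\sum_j\bar\alpha_j(x_j)$ satisfies
\[
n^{2/5}\{\bar\alpha(x)-\alpha(x)\}\to\mathcal N\Big(c_h^2\sum_j\big(b_j(x_j)+\tau_j\big),\ \sum_jv_j(x_j)\Big).
\]
\end{theorem}

\begin{remark}\label{rem:lc}
Two constants differ from Theorem~1 of BHMN. There the first term of $\sigma_j^2$ is $\alpha^*/E_j(x_j)$ instead of $\alpha^*$, and $\tau_j$ is absent.
\end{remark}

\subsection{Asymptotic properties of the local linear estimator}

No gradient of $E$ is needed in this case. Put
\[
\nu_{n,j}=E_*^{-1}\iint\alpha_j(x_j)k_h(x_j,u_j)E_j(u_j)\dd u_j\dd x_j,\qquad
\tilde b_j(x_j)=\frac{\mu_2}2\Big[\alpha_j''(x_j)-E_*^{-1}\int\alpha_j''E_j\Big].
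\]
By A1 and dominated convergence, $\sigma_1^2,\dots,\sigma_d^2$ are continuous. So is $\sigma_0^2$ if the continuity in A1 is understood jointly in $(t,z)$. We need this only at the point of evaluation.

\begin{theorem}[Local linear estimator]\label{thm:ll}
Assume A1--A5. With probability tending to one, the estimator $\{\tilde\alpha^*,\tilde\alpha_j,\tilde\alpha^j:j=0,\dots,d\}$ exists and is unique, and the iterates of \eqref{eq:algo} satisfy
\[
\int\big[\tilde\alpha_j^{[r]}-\tilde\alpha_j\big]^2E_j\dd x_j+\int\big[\tilde\alpha^{j,[r]}-\tilde\alpha^j\big]^2E_j\dd x_j\to0
\]
geometrically as $r\to\infty$. For $x$ in the interior of $\X$ with $\sigma_0^2$ continuous at $x_0$,
\[
n^{2/5}\big(\tilde\alpha_j(x_j)-\alpha_j(x_j)+\nu_{n,j}\big)_{j=0}^d\to
\mathcal N\Big(c_h^2\big(\tilde b_j(x_j)\big)_{j=0}^d,\ \diag\big(v_0(x_0),\dots,v_d(x_d)\big)\Big)
\]
in distribution. For the full hazard, the two choices of intercept give
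\begin{align}
n^{2/5}\Big\{\hat\alpha^*+\sum_j\tilde\alpha_j(x_j)-\alpha(x)+\sum_j\nu_{n,j}\Big\}
&\to\mathcal N\Big(c_h^2\sum_j\tilde b_j(x_j),\ \sum_jv_j(x_j)\Big),\label{eq:tot1}\\
n^{2/5}\Big\{\tilde\alpha^*+\sum_j\tilde\alpha_j(x_j)-\alpha(x)\Big\}
&\to\mathcal N\Big(c_h^2\frac{\mu_2}2\sum_j\alpha_j''(x_j),\ \sum_jv_j(x_j)\Big).\label{eq:tot2}
\end{align}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proof}.

\begin{remark}\label{rem:ll}
Theorem~2 of BHMN has the variance described in Remark~\ref{rem:lc}. It also omits the factor $E_*^{-1}$ from $\nu_{n,j}$ and $\tilde b_j$, and the term $\sum_j\nu_{n,j}$ from \eqref{eq:tot1}. Statement \eqref{eq:tot2} is an addition. Both omissions have counterparts in regression. \citet{MP06} point out a missing division by the total mass in the general theory of \citet{MLN}, and equation~(3.3) of \citet{MP05} shows that the local linear intercept contains a contribution from the slopes.
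\end{remark}

\section{Examples}\label{sec:examples}

This section compares the theorems with their printed versions. The proof does not depend on it.

\subsection{The constants}

Take $d=1$ and $\mathcal T=R=1$. Let $Z$ be uniform and $Y$ Bernoulli with parameter $\pi\in(0,1]$, independent of each other and constant in time. Given $(Y,Z)$, let $N$ be a Poisson process of rate $Y(1+Z^2)$. All assumptions hold, with $E\equiv E_*=\pi$, $\alpha^*=4/3$, $\alpha_0=0$ and $\alpha_1(z)=z^2-1/3$.

First, $\sigma_0^2=4/3$, whereas the printed formula gives $4/(3\pi)$.

Second, $\beta\equiv\mu_2$, so that $b_1=0$ and $\tau_1=\mu_2$. The limit of $n^{2/5}(\bar\alpha_1-\alpha_1)(x_1)$ has the usual Nadaraya--Watson mean $c_h^2\mu_2$, whereas the printed mean is zero.

Third, $\tilde b_0=\tilde b_1=\nu_{n,0}=0$ and
\[
\nu_{n,1}=\iint\big[2u(x-u)+(x-u)^2\big]k_h(x,u)\dd x\dd u=h^2(\mu_2-2\kappa)+O(h^3),\qquad
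\kappa=\int_0^1\frac{\int_v^1sk(s)\dd s}{\int_{-v}^1k(s)\dd s}\dd v .
\]
The term $-2\kappa h^2$ comes from $u\in[1-h,1]$. In $\kappa$, the numerator integrates to $\mu_2/2$ and the denominator lies strictly between $1/2$ and $1$. Hence $0<2\kappa-\mu_2<\mu_2$. The limits of $n^{2/5}(\tilde\alpha_1-\alpha_1)$ and of $n^{2/5}(\hat\alpha^*+\tilde\alpha_0+\tilde\alpha_1-\alpha)$ both have mean $c_h^2(2\kappa-\mu_2)$. For the former, the printed theorem gives $c_h^2[\pi(2\kappa-\mu_2)+(1-\pi)\mu_2]$, which is too large if $\pi<1$. For the latter it gives zero when $\pi=1$.

\subsection{The conventions}\label{sec:conv}

\emph{The kernel.} Without a further condition, A3 allows $\mu_2<0$. The slope entry of $\hat V_j$ is then negative in the interior with probability tending to one, and the local linear criterion has no minimum.

\emph{Continuity in time.} If the law of $Z(t)$ switches from one density to another just after $x_0$, then A1--A5 can hold while $\sigma_0^2$ jumps at $x_0$. The variance calculation in Proposition~\ref{prop:stoch} then produces the average of the two one-sided limits in place of $\sigma_0^2(x_0)$.

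\emph{The order of the updates.} Take $Y\equiv1$, $\alpha=1+z_1+z_2+z_3$, and time-constant covariates with a positive continuous density, equal variances and correlations above $1/2$. In the notation of the appendix, a simultaneous update multiplies the error by $J=I-\hat D^{-1}\hat A$, up to an element of $\mathcal C$. For the inner product $\langle\cdot,\hat D\,\cdot\rangle$, the operator $J$ is self-adjoint and preserves $\mathcal C$. Start at zero and let $\delta$ be the part of $\hat\theta$ orthogonal to $\mathcal C$ in this inner product. By \eqref{eq:expansion}, $\delta\to(\alpha_je_1)_j$ in probability, so
\[
\frac{\langle\delta,\hat A\delta\rangle}{\langle\delta,\hat D\delta\rangle}\to\frac{\Var(Z_1+Z_2+Z_3)}{\Var Z_1+\Var Z_2+\Var Z_3}>2,
\]
where $Z_j$ here denotes the $j$th covariate. Thus $\|J\delta\|_{\hat D}>\|\delta\|_{\hat D}$ with probability tending to one. Since $\|J^r\delta\|_{\hat D}^2\le\|J^{r-1}\delta\|_{\hat D}\|J^{r+1}\delta\|_{\hat D}$, the error grows geometrically.

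\appendix

\section{Asymptotic theory for both estimators}\label{app:proof}

\subsection{Notation and second moments}

Throughout, $n$ is large, and $c,C$ are positive non-random constants that do not depend on $n$ and may change from line to line. By A4, $(nh)^{-1/2}=O(h^2)$ and $n^{-1/2}=o(h^2)$. The point of evaluation in the theorems is now called $x^\circ$. For a function $g$ on $\X_j$ put
\[
\|g\|_\circ^2=\int|g|^2\dd x_j+|g(x_j^\circ)|^2,
\]
and let $\|\theta\|_\circ^2=\sum_j\|\theta_j\|_\circ^2$. This is the $L^2$ norm of a finite measure. Hence $\mathbb E\|g\|_\circ^2\le C\sup_{x_j}\mathbb E|g(x_j)|^2$, and bounded pointwise convergence in the interior implies convergence in $\|\cdot\|_\circ$.

For a bounded non-random Borel function $g$, the integrals $\int g\dd\Yn$ and $\int g\dd\Mn$ have means $\int gE$ and $0$. The Cauchy--Schwarz inequality and $\mathrm d\langle M_i\rangle=\lambda_i\dd t$ give
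\begin{equation}\label{eq:moments}
\Var\Big(\int g\dd\Yn\Big)\le\frac{\mathcal T}n\int g^2E,\qquad
\Var\Big(\int g\dd\Mn\Big)=\frac1n\int g^2\alpha E .
\end{equation}

The denominator of $k_h$ lies in $[h/2,h]$, and it equals $h$ when $u_j$ is at least $h$ away from the endpoints of $\X_j$. It follows that
\begin{equation}\label{eq:kernel}
|w_j|+|w_j\phi_j^T|\le Ch^{-1}1\{|x_j-u_j|\le h\},\qquad\int w_j\phi_j^T\dd u_j\ge cI .
\end{equation}
For the second bound, note that $\X_j$ contains $[x_j-h,x_j]$ or $[x_j,x_j+h]$, and that $\int_0^1(1,\pm v)^T(1,\pm v)k(v)\dd v$ is positive definite.

Write \eqref{eq:A} as $\hat A=\hat D+\hat S$, where $\hat D$ multiplies $\theta_j$ by $\hat V_j$ and $\hat S$ collects the integral terms. Dropping a hat from $\hat V_j,\hat V_{j,l},\hat A,\hat D,\hat S$ means taking the expectation. From \eqref{eq:kernel} and $c\le E\le C$,
\begin{equation}\label{eq:V}
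cI\le V_j\le CI,\qquad|V_{j,l}|\le C,\qquad\|S\theta\|_\circ\le C\|\theta\| .
\end{equation}
Finally, let $\mathcal C=\{(t_0e_1,\dots,t_de_1):t_j\in\mathbb R\}\subset\mathcal H$, and let $\K$ be the subspace of $\mathcal C$ with $\sum_jt_j=0$. Adding an element of $\K$ to $\theta$ does not change $F_\theta$.

\begin{lemma}\label{lem:perturb}
There are random variables $\epsilon_n=o_P(1)$ such that $\sup_{x_j}|\hat V_j-V_j|\le\epsilon_n$ for all $j$, and $\|(\hat S-S)\theta\|_\circ\le\epsilon_n\|\theta\|$ for all $\theta\in\mathcal H$.
\end{lemma}

\begin{proof}
The entries of $w_j\phi_j^T$ are Lipschitz in $x_j$, with derivative bounded by $Ch^{-2}1\{|x_j-u_j|\le h\}$. So an entry $g$ of $\hat V_j-V_j$ is absolutely continuous, and $\mathbb E[g(x_j)^2+g'(x_j)^2]\le C/(nh^3)$ by \eqref{eq:moments}. Since $\sup|g|\le C\int(|g|+|g'|)$, we get $\mathbb E\sup|g|\to0$.

Next, $\mathbb E|\hat V_{j,l}-V_{j,l}|^2\le C/(nh^2)$ at every point, by \eqref{eq:moments} and \eqref{eq:kernel}. Thus $g_{j,l}(x_j)=(\int|\hat V_{j,l}-V_{j,l}|^2\dd x_l)^{1/2}$ satisfies $\mathbb E\|g_{j,l}\|_\circ^2\to0$. By Cauchy--Schwarz, $\|(\hat S-S)\theta\|_\circ\le\sum_{j\ne l}\|g_{j,l}\|_\circ\|\theta\|$.
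\end{proof}

\subsection{The estimator and the algorithm}

\begin{proposition}[Existence and stability]\label{prop:coercive}
On an event of probability tending to one, the following hold.
\begin{enumerate}
\item[(i)] $cI\le\hat V_j\le CI$, $\|\hat S\theta\|_\circ\le C\|\theta\|$ and $\langle\theta,\hat A\theta\rangle\ge c\dist(\theta,\K)^2$ for all $\theta\in\mathcal H$.
\item[(ii)] The minimisers of $Q$ are the solutions of $\hat A\theta=\hat U$, and they form one coset of $\K$.
\item[(iii)] $\|\theta\|_\circ\le C\|\hat A\theta\|_\circ$ for all $\theta\perp\K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\mathbb E_0$ be the expectation under the probability density $K_h(x,u)/|\X|$ on $\X\times\X$. Under it the pairs $(x_j,u_j)$ are independent, and hence so are the variables $F_j=\phi_j^T\theta_j(x_j)$. After adding an element of $\K$ to $\theta$, we may assume $\mathbb E_0F_1=\dots=\mathbb E_0F_d=0$. Then $\inf E>0$ and \eqref{eq:kernel} give
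\begin{equation}\label{eq:key}
\langle\theta,A\theta\rangle=\iint F_\theta^2K_h\,E(u)\dd x\dd u
\ge c\,\mathbb E_0\Big(\sum_jF_j\Big)^2=c\sum_j\mathbb E_0F_j^2\ge c\|\theta\|^2 .
\end{equation}
So $\langle\theta,A\theta\rangle\ge c\dist(\theta,\K)^2$ for every $\theta$. Lemma~\ref{lem:perturb} gives $\langle\theta,\hat A\theta\rangle\ge(c-2\epsilon_n)\|\theta\|^2$ for $\theta\perp\K$, and the left side is invariant under shifts in $\K$. This proves the third bound when $\epsilon_n$ is below a small constant. The first two follow from \eqref{eq:V} and the lemma.

(ii) The operator $\hat A$ is bounded and self-adjoint and vanishes on $\K$. By (i) it is invertible on $\K^\perp$. Also $\hat U\perp\K$, because $\int e_1^T\hat U_j\dd x_j$ does not depend on $j$. So $\hat A\hat\theta=\hat U$ has a solution, and $Q(\hat\theta+\delta)-Q(\hat\theta)=\langle\delta,\hat A\delta\rangle$ is positive unless $\delta\in\K$.

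(iii) By (i), $\|\theta\|\le C\|\hat A\theta\|$. The pointwise identity $\theta=\hat D^{-1}(\hat A\theta-\hat S\theta)$ then gives $\|\theta\|_\circ\le C\|\hat A\theta\|_\circ+C\|\theta\|\le C\|\hat A\theta\|_\circ$.
\end{proof}

A minimiser is always taken in its continuous version $\hat D^{-1}(\hat U-\hat S\hat\theta)$, so that $\hat A\hat\theta=\hat U$ holds at every point. Neither $\Pi\hat\theta$ nor $\sum_j\ell_j(\hat\theta)$ depends on the choice of $\hat\theta$ in its coset.

\begin{proposition}[Convergence of the algorithm]\label{prop:algo}
There is a constant $\omega\in(0,1)$ such that, on the event of Proposition~\ref{prop:coercive},
\[
\|\theta^{[r]}-\Pi\hat\theta\|^2\le C\omega^r\|\theta^{[0]}-\Pi\hat\theta\|^2\qquad\text{for all }\theta^{[0]}\in\mathcal H,\ r\ge1 .
\]
\end{proposition}

\begin{proof}
First omit the centring step in \eqref{eq:algo}. Write $\hat S=\hat L+\hat L^*$, where $\hat L$ contains the terms with $l<j$, and put $q(\delta)=\langle\delta,\hat A\delta\rangle$. A cycle turns the error $\delta=\theta-\hat\theta$ into $\delta'$, where $(\hat D+\hat L)\delta'+\hat L^*\delta=0$. The step $\zeta=\delta-\delta'$ therefore satisfies $(\hat D+\hat L)\zeta=\hat A\delta$, and
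\[
q(\delta)-q(\delta')=2\langle\zeta,\hat A\delta\rangle-\langle\zeta,\hat A\zeta\rangle
=\langle\zeta,\hat D\zeta\rangle\ge c\|\zeta\|^2\ge c\|\hat A\delta\|^2\ge c\,q(\delta).
\]
The last inequality holds because $q(\delta)\le\|\hat A\delta\|\dist(\delta,\K)\le C\|\hat A\delta\|\,q(\delta)^{1/2}$. As $\Pi$ is bounded and vanishes on $\mathcal C$, the error $\delta^{[r]}$ after $r$ cycles satisfies
\[
\|\Pi\delta^{[r]}\|^2\le C\dist(\delta^{[r]},\K)^2\le Cq(\delta^{[r]})\le C\omega^r\|\delta^{[0]}\|^2 .
\]
Now restore the centring. Since $\int\hat V_{j,l}e_1\dd x_l=\hat V_je_1$, adding $te_1$ to $\theta_l$ changes the update of $\theta_j$ by $-te_1$. By induction, the centred run from $\theta^{[0]}$ and the uncentred run from $\theta^{[0]}+\hat\theta-\Pi\hat\theta$ always differ by an element of $\mathcal C$. For the latter run, $\delta^{[0]}=\theta^{[0]}-\Pi\hat\theta$ and $\Pi\delta^{[r]}=\theta^{[r]}-\Pi\hat\theta$.
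\end{proof}

\subsection{The stochastic part and the bias part}

We now construct an approximate solution of $\hat A\theta=\hat U$. For its stochastic part, put
\[
\xi_j(x_j)=\int w_j\,\Mn(\mathrm du),\qquad\eta_j=V_j^{-1}\xi_j .
\]
The matrix $V_j$ is non-random, so all martingale integrands below are predictable.

\begin{proposition}[Stochastic part]\label{prop:stoch}
We have $\|\hat A\eta-\xi\|_\circ=o_P(h^2)$ and $\ell_j(\eta)=o_P(h^2)$. If $\sigma_0^2$ is continuous at $x_0^\circ$, then
\[
n^{2/5}\big(e_1^T\eta_j(x_j^\circ)\big)_{j=0}^d\to\mathcal N\big(0,\diag(v_0(x_0^\circ),\dots,v_d(x_d^\circ))\big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:moments}--\eqref{eq:V}, $\mathbb E|\eta_j(x_j)|^2\le C/(nh)$, so $\|\eta\|_\circ=O_P(h^2)$. Averages of $\eta$ are smaller. If $G$ is non-random with $|G|\le C$, then $\int G\eta_l\dd x_l$ is the $\Mn$-integral of the function $\int GV_l^{-1}w_l\dd x_l$, which is bounded by $C$. Its second moment is therefore at most $C/n$. The choice $G=V_{j,l}(x_j,\cdot)$ gives $\|S\eta\|_\circ=O_P(n^{-1/2})$, and the first claim follows from Lemma~\ref{lem:perturb} and
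\[
\hat A\eta-\xi=(\hat A-A)\eta+S\eta .
\]
The choice $G=\mathbb E[\hat E_l]\,e_1^T$ gives $|\hat E_*\ell_l(\eta)|\le O_P(n^{-1/2})+C\epsilon_n\|\eta\|$, which proves the second claim.

By continuity of $E_j$, the matrix $V_j(x_j^\circ)$ tends to $E_j(x_j^\circ)$ for $p=0$ and to $E_j(x_j^\circ)\diag(1,\mu_2)$ for $p=1$. Hence $e_1^T\eta_j(x_j^\circ)=\int g_j\dd\Mn$ with $g_j(u)=\{E_j(x_j^\circ)^{-1}+o(1)\}k_h(x_j^\circ,u_j)$, uniformly in $u$. By \eqref{eq:moments}, the vector in the last claim has covariances $n^{-1/5}\int g_jg_l\,\alpha E$. For $j\ne l$ this is $O(n^{-1/5})$. For $j=l$ it equals $n^{-1/5}\int g_j^2\sigma_j^2E_j\dd u_j$ and tends to $v_j(x_j^\circ)$.

The vector is a sum of $n$ i.i.d.\ centred terms, the $i$th of which is bounded by $Cn^{-2/5}(1+N_i(\mathcal T))$. We have $\mathbb E\,2^{N_i(\mathcal T)}\le C$, because $\lambda_i\le C$ and $2^{N_i(t)}\exp(-\int_0^t\lambda_i)$ is a nonnegative local martingale. So the third absolute moments sum to $O(n^{-1/5})$. Lyapunov's theorem and the Cram\'er--Wold device complete the proof.
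\end{proof}

The non-random part of the approximate solution is $a^*+a$, where $a^*=(\alpha^*e_1,0,\dots,0)$ and
\[
a_j=\alpha_j+\alpha_j'm_j+h^2(b_j+\tau_j)\quad(p=0),\qquad
a_j=\big(\alpha_j+\tfrac12h^2\mu_2\alpha_j'',\ -h\alpha_j'\big)^T\quad(p=1).
\]
Here $m_j(x_j)=\int(u_j-x_j)k_h(x_j,u_j)\dd u_j/\int k_h(x_j,u_j)\dd u_j$. This function is $O(h)$ and vanishes when $x_j$ is at least $2h$ away from the endpoints.

\begin{proposition}[Bias part]\label{prop:bias}
For $p=0$, let $E$ be as in Theorem~\ref{thm:lc}. Then $B=\hat U-\xi-\hat A(a^*+a)$ satisfies $\|B\|_\circ=o_P(h^2)$ for $p=0,1$. Moreover,
\[
\ell_j(a)=o_P(h^2)\quad(p=0),\qquad
\ell_j(a)=\nu_{n,j}+\frac{h^2\mu_2}{2E_*}\int\alpha_j''E_j+o_P(h^2)\quad(p=1).
\]
\end{proposition}

\begin{proof}
Put $\rho_l=\alpha_l(u_l)-\phi_l^Ta_l(x_l)$. By \eqref{eq:A} and \eqref{eq:U},
\[
B_j(x_j)=\sum_{l=0}^d\iint\phi_j\,\rho_l\,K_h\dd x_{-j}\,\Yn(\mathrm du).
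\]
We have $|\rho_l|\le Ch$ on the support of $K_h$. So $B_j(x_j)$ is the $\Yn$-integral of a function bounded by $C$, and the same is true of $\hat E_*\ell_j(a)$ and $\hat E_*$. By \eqref{eq:moments}, $\|B-\mathbb EB\|_\circ=O_P(n^{-1/2})$ and
\begin{equation}\label{eq:level}
\ell_j(a)=E_*^{-1}\iint e_1^Ta_j(x_j)\,k_h(x_j,u_j)E_j(u_j)\dd u_j\dd x_j+O_P(n^{-1/2}).
\end{equation}
It remains to evaluate \eqref{eq:level}, and to show that $h^{-2}\mathbb EB_j$ is uniformly bounded and tends to zero at every interior point. The expansions of $\rho_l$ below are uniform over $|x_l-u_l|\le h$.

\emph{The case $p=0$.} Taylor's formula gives
\[
\rho_l=\alpha_l'(x_l)\{u_l-x_l-m_l(x_l)\}+\tfrac12\alpha_l''(x_l)(u_l-x_l)^2-h^2\{b_l(x_l)+\tau_l\}+o(h^2).
\]
Let $H_l(x)=h^{-2}\int\rho_lK_h(x,u)E(u)\dd u$. By the definition of $m_l$, the first term of $\rho_l$ integrates to zero against $K_h(x,u)\dd u$ for every $x$. In that term we may thus replace $E(u)$ by $E(u)-E(x)=O(h)$, which shows $|H_l|\le C$. At an interior point $x$, substitute $u=x+hv$ and use the differentiability of $E$ to get
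\[
H_l(x)\to\mu_2\alpha_l'\frac{\partial E}{\partial x_l}+\big(\tfrac12\mu_2\alpha_l''-b_l-\tau_l\big)E=\big(\beta^{(l)}-b_l-\tau_l\big)E .
\]
So $h^{-2}\mathbb EB_j=\int\sum_lH_l\dd x_{-j}$ is bounded, and it tends to zero by dominated convergence and \eqref{eq:normal}. Since $\int\alpha_jE_j=0$, the double integral in \eqref{eq:level} equals $-h^2\int H_j\dd x$. This is $o(h^2)$ by the definition of $\tau_j$ and because $\int b_jE_j=0$.

\emph{The case $p=1$.} Now
\[
\rho_l=\tfrac12\alpha_l''(u_l)\{(x_l-u_l)^2-h^2\mu_2\}+o(h^2),
\]
so $h^{-2}\mathbb EB_j$ is bounded. For $l\ne j$, integrate over $x_l$ first. The integral $\int\rho_lk_h(x_l,u_l)\dd x_l$ is $o(h^2)$ unless $u_l$ is within $h$ of an endpoint, and those $u_l$ contribute $O(h^3)$ to $\mathbb EB_j$. For $l=j$ and interior $x_j$,
\[
h^{-2}\int w_j\rho_jE_j(u_j)\dd u_j\to\tfrac12\alpha_j''(x_j)E_j(x_j)\int(1,v)^T(v^2-\mu_2)k(v)\dd v=0 .
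\]
The formula for $\ell_j(a)$ follows from \eqref{eq:level}, because $\int\alpha_j''(x_j)k_h(x_j,u_j)\dd x_j\to\alpha_j''(u_j)$ uniformly.
\end{proof}

\subsection{Proof of Theorems \ref{thm:lc} and \ref{thm:ll}}

\begin{proof}
Existence, uniqueness and convergence of the algorithm follow from Propositions~\ref{prop:coercive} and~\ref{prop:algo}, since $E_j\le C$. For $p=0$, integrating $(\hat A\hat\theta)_0=\hat U_0$ gives $\hat E_*\sum_j\ell_j(\hat\theta)=n^{-1}\sum_iN_i(\mathcal T)$, that is, $\bar\alpha^*=\hat\alpha^*$.

Choose the minimiser $\hat\theta$ for which $\Delta=\hat\theta-a^*-a-\eta$ is orthogonal to $\K$. Then $\hat A\Delta=B-(\hat A\eta-\xi)$, so Propositions~\ref{prop:coercive}(iii), \ref{prop:stoch} and~\ref{prop:bias} give
\begin{equation}\label{eq:expansion}
\|\hat\theta-a^*-a-\eta\|_\circ=o_P(h^2).
\end{equation}
In particular $\ell_j(\Delta)=o_P(h^2)$, and therefore
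\[
e_1^T(\Pi\hat\theta)_j(x_j^\circ)=\big\{e_1^Ta_j(x_j^\circ)-\ell_j(a)\big\}+e_1^T\eta_j(x_j^\circ)+o_P(h^2).
\]
By Proposition~\ref{prop:bias}, up to $o_P(h^2)$ the term in braces is
\[
\alpha_j(x_j^\circ)+h^2\{b_j(x_j^\circ)+\tau_j\}\quad(p=0),\qquad
\alpha_j(x_j^\circ)-\nu_{n,j}+h^2\tilde b_j(x_j^\circ)\quad(p=1).
\]
In Theorem~\ref{thm:lc} the exposure is continuous, and hence so is $\sigma_0^2$. Proposition~\ref{prop:stoch} and $n^{2/5}h^2\to c_h^2$ now give the joint limit laws in both theorems.

Since $\int(\alpha-\alpha^*)E=0$, \eqref{eq:moments} gives
\[
\hat E_*(\hat\alpha^*-\alpha^*)=\int(\alpha-\alpha^*)\dd\Yn+\Mn(\X)=O_P(n^{-1/2}).
\]
Summing the components therefore proves the last statement of Theorem~\ref{thm:lc} and \eqref{eq:tot1}. Finally, $\tilde\alpha^*+\sum_j\tilde\alpha_j(x_j^\circ)=\sum_je_1^T\hat\theta_j(x_j^\circ)$, so \eqref{eq:tot2} follows from \eqref{eq:expansion} and Proposition~\ref{prop:stoch}.
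\end{proof}

\section{Kernels with negative values}\label{app:signed}

Both theorems hold for a kernel in A3 that takes negative values, provided the one-dimensional smoother is well posed up to the boundary. By this we mean that the denominator of $k_h$ is at least $ch$ and that $W_j(x_j)=\int w_j\phi_j^T\dd u_j\ge cI$. Then \eqref{eq:kernel} holds. The sign of $k$ was used in only two other places, namely for $V_j\ge cI$ and for \eqref{eq:key}.

The first bound follows from $V_j=E_jW_j+o(1)$, which holds uniformly because $E_j$ is uniformly continuous. For the second, let $g_j$ be $e_1^T\theta_j$ set to zero within $2h$ of the endpoints, and put $g=(g_je_1)_j$. Outside these strips $W_j$ equals $1$ or $\diag(1,\mu_2)$. The strips have length $O(h)$, and $V_{j,l}\to E_{j,l}e_1e_1^T$ in $L^2$ by continuity of translations in $L^2$. Hence, uniformly in $\theta$,
\[
\langle\theta,A\theta\rangle\ge\int\Big(\sum_jg_j(x_j)\Big)^2E(x)\dd x+c\|\theta-g\|^2-o(1)\|\theta\|^2 .
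\]
The argument of \eqref{eq:key}, now with the uniform law on $\X$, bounds the integral below by $c\dist(g,\K)^2$. For $\theta\perp\K$ we have $\|\theta\|\le\dist(g,\K)+\|\theta-g\|$. So $\langle\theta,A\theta\rangle\ge c\|\theta\|^2$ on $\K^\perp$ for large $n$, and the rest of Appendix~\ref{app:proof} applies unchanged.

\end{document}
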